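\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{reduction}[theorem]{Reduction Rule}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cS}{\mathcal{S}}

\title{A Simpler Analysis of Memoized Search\\ for Quantified Boolean Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Deciding a quantified Boolean formula (QBF) is the standard $\mathsf{PSPACE}$-complete problem. For formulas in prenex conjunctive normal form with $n$ variables and $m$ clauses, Chen and Yao recently showed that a deterministic memoized search takes $1.685^m\cdot\poly(n)$ time and space. Their proof ends with a computer-aided optimization of entropy functions in three variables. We give a short proof that can be checked entirely by hand. We put a weight of $1/3$, $1/2$ or $2/3$ on each clause and apply the Cauchy--Schwarz inequality once. This shows that each level of the search has at most $2^{3m/4}$ states, which also lowers the base slightly, to $2^{3/4}<1.682$.
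\end{abstract}

\section{Introduction}
Exact algorithms for Boolean satisfiability (SAT) are usually measured by the number $n$ of variables or the number $m$ of clauses of a formula in conjunctive normal form (CNF). The second measure is useful when clauses may be arbitrarily wide. Successively finer branching algorithms~\cite{hirsch,yamamoto,chu} have shown that SAT can be decided in $O^*(1.223^m)$ time, where $O^*(\cdot)$ suppresses factors polynomial in $n$ and $m$.

In a quantified Boolean formula (QBF), each variable is bound by an existential or a universal quantifier. The quantifiers restrict the order in which an algorithm may branch, so much of the work on SAT does not carry over. Williams~\cite{williams} nevertheless solved QBF in $O^*(1.709^m)$ time and space by combining search with dynamic programming over sets of clauses.

Chen and Yao~\cite{chenyao} recently reduced this bound to $O^*(1.685^m)$. They classify the states of a memoized search by how they meet a minimum vertex cover of a conflict graph, and they bound the size of each class in two ways. The two bounds are converted to entropy functions, and the smaller of these is maximized by computer over a three-dimensional polytope.

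\subsection{Our contributions}
We give a simpler proof of the main theorem of Chen and Yao, with a slightly smaller base.
\begin{theorem}\label{thm:main}
    Any QBF in prenex CNF with $m$ clauses can be decided deterministically in $O^*(2^{3m/4})$ time and space. Since $2^{3/4}<1.682$, this is within $O^*(1.685^m)$.
\end{theorem}

We keep the algorithm of~\cite{chenyao}, together with their observation that its states are independent sets of the conflict graph. What changes is the way the states are counted. We give each state $R$ a positive mass $\mu(R)$, which is a product of clause weights, so that on any one level of the search
$$\sum_R\mu(R)\le 1\qquad\text{and}\qquad\sum_R\frac{1}{\mu(R)}\le 8^{m/2}.$$
By the Cauchy--Schwarz inequality, the level has at most $8^{m/4}=2^{3m/4}$ states.

The proof treats all states of a level together. It needs no binomial or entropy estimates and no numerical optimization. Apart from the Cauchy--Schwarz inequality, the only result that we use without proof is Hall's marriage theorem.

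\subsection{Related Work}
\noindent\textbf{Algorithms for QBF}. The closest works are~\cite{williams,chenyao}, and we know of no other proof of the $O^*(1.685^m)$ bound. Conflict graphs were studied for SAT by Ganian and Szeider~\cite{ganian}, and the prefix version used here is from~\cite{chenyao}. Other QBF algorithms are measured by the numbers of variables and quantifier blocks~\cite{santhanam}, or by the number of existential variables and the clause width~\cite{eriksson}.

\noindent\textbf{Analysis of branching algorithms}. Balancing the size of a search tree against the number of possible subproblems is a classical idea, used by Robson~\cite{robson} for independent sets and by Williams~\cite{williams} for QBF. Our first inequality is a form of Kraft's inequality~\cite{kraft}; see Kullmann~\cite{kullmann} for the use of probabilities on branching trees. Chen and Yao already treat the two children of a branch differently, by marking one that is determined by the vertex cover. Our unequal weights develop this idea.

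\noindent\textbf{Crowns and star factors}. Our weights come from a graph decomposition built with standard tools. One part is an independent set with few neighbors, as in critical independent sets~\cite{zhang} and crown decompositions~\cite{chor}. What remains after removing this set and its neighbors is covered by small stars, as in the star-factor theorem of Las Vergnas~\cite{lasvergnas} and Amahashi and Kano~\cite{amahashi}. A weak form of this decomposition is enough for us, and we prove it directly.

\subsection{Organization}
Section~\ref{sec:preliminaries} sets up the problem and the reduction rules. Section~\ref{sec:analysis} describes the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} notes the limit of the method.

\section{Preliminaries}\label{sec:preliminaries}
\noindent\textbf{Notation}. We write $[m]=\{1,\dots,m\}$. Graphs are finite and simple. For a vertex set $X$, let $\Gamma(X)$ be the set of all vertices that have a neighbor in $X$. Thus $X$ is independent exactly when $X\cap\Gamma(X)=\varnothing$. A {\em star} with $k\ge1$ leaves consists of a center joined by edges to $k$ other vertices. It need not be an induced subgraph.

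Hall's theorem~\cite{hall} states that a finite family of finite sets $(T_v)_{v\in W}$ has pairwise distinct representatives $t_v\in T_v$ whenever $|\bigcup_{v\in X}T_v|\ge|X|$ for all $X\subseteq W$.

\noindent\textbf{Problem formulation}. The input is a formula
$$Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_m),\qquad Q_i\in\{\exists,\forall\},$$
where each clause is a disjunction of literals, and the task is to decide whether it is true. The clause width and the number of quantifier alternations are unrestricted. We identify clauses with their indices and put
$$P_i=\{c\in[m]\mid x_i\in C_c\},\qquad N_i=\{c\in[m]\mid \neg x_i\in C_c\}.$$
A clause containing both $x_i$ and $\neg x_i$ is always true and can be discarded at the start, so we assume $P_i\cap N_i=\varnothing$.

For $0\le i\le n$ and $R\subseteq[m]$, let $\mathcal{F}_i(R)$ be the conjunction of the clauses in $R$ with all literals on $x_1,\dots,x_i$ erased. Let $\val(i,R)$ be the truth value of $Q_{i+1}x_{i+1}\cdots Q_nx_n\,\mathcal{F}_i(R)$. We want to compute $\val(0,[m])$. As in~\cite{williams,chenyao}, we use three rules. In the first two, $0\le i<n$ and $j=i+1$.

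\begin{reduction}\label{rule:branch}
    The value $\val(i,R)$ is the disjunction (if $Q_j=\exists$) or the conjunction (if $Q_j=\forall$) of $\val(j,R\setminus P_j)$ and $\val(j,R\setminus N_j)$.
\end{reduction}
Indeed, setting $x_j=\true$ satisfies the clauses in $P_j$ and erases $\neg x_j$ from the others. The case $x_j=\false$ is symmetric.

\begin{reduction}\label{rule:monotone}
    Suppose that $R$ is disjoint from $P_j$ or from $N_j$. Then $\val(i,R)$ equals $\val(j,R\setminus(P_j\cup N_j))$ if $Q_j=\exists$, and it equals $\val(j,R)$ if $Q_j=\forall$.
\end{reduction}
Here the two sets in Reduction Rule~\ref{rule:branch} are $R$ and its subset $R\setminus(P_j\cup N_j)$. A true formula stays true when clauses are dropped. Hence the disjunction equals the value at the subset, and the conjunction equals the value at $R$.

\begin{reduction}\label{rule:base}
    The value $\val(n,R)$ is $\true$ exactly when $R=\varnothing$.
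\end{reduction}
This holds because every clause of $\mathcal{F}_n(R)$ is empty.

\section{A Simpler Analysis of the QBF Algorithm}\label{sec:analysis}
\subsection{Algorithm description}
Algorithm~\ref{alg:memo} applies the three rules and records the values that it computes. It is the search of~\cite{chenyao} without their tests for early termination. By the rules, $\textsc{MemoQBF}(0,[m])$ returns the truth value of the input.

\begin{algorithm}[H]
\small
\caption{\textsc{MemoQBF}$(i,R)$}
\label{alg:memo}
\begin{algorithmic}[1]
\Require A level $i\in\{0,\dots,n\}$ and a set $R\subseteq[m]$ of remaining clauses;
\Ensure $\val(i,R)$;
\State \textbf{if} $i=n$ \textbf{then return} whether $R=\varnothing$; (Reduction Rule~\ref{rule:base})
\State \textbf{if} the table has an entry for $(i,R)$ \textbf{then return} that entry;
\State $j\gets i+1$;
\If{$R$ meets both $P_j$ and $N_j$}
   \State $v_1\gets\textsc{MemoQBF}(j,R\setminus P_j)$;\quad $v_0\gets\textsc{MemoQBF}(j,R\setminus N_j)$;
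   \State $v\gets v_1\vee v_0$ if $Q_j=\exists$, and $v\gets v_1\wedge v_0$ otherwise; (Reduction Rule~\ref{rule:branch})
\ElsIf{$Q_j=\exists$}
   \State $v\gets\textsc{MemoQBF}(j,R\setminus(P_j\cup N_j))$; (Reduction Rule~\ref{rule:monotone})
\Else
   \State $v\gets\textsc{MemoQBF}(j,R)$; (Reduction Rule~\ref{rule:monotone})
\EndIf
\State Record $v$ as the entry for $(i,R)$ and \Return $v$;
\end{algorithmic}
\end{algorithm}

Let $\cS_i$ be the family of sets $R$ for which $\textsc{MemoQBF}(i,R)$ is called. We call them the {\em states} on level $i$. For $i<n$, the {\em children} of a state are the one or two sets passed to its recursive calls. Thus $\cS_0=\{[m]\}$, the family $\cS_{i+1}$ consists of the children of the states in $\cS_i$, and each child is a subset of its parent.

Each pair $(i,R)$ is expanded at most once, and an expansion makes at most two calls. We store the table as a binary trie, so each access takes polynomial time and each entry takes polynomial space. The algorithm is therefore deterministic, with time and space at most
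\begin{equation}\label{eq:cost}
    \poly(n,m)\cdot\sum_{i=0}^n|\cS_i|.
\end{equation}
The graphs and weights below serve only to bound $|\cS_i|$. The algorithm never computes them.

\subsection{Weighted conflict graphs}
\begin{definition}[\cite{chenyao}]
    The {\em prefix conflict graph} $G_i$ has vertex set $[m]$. Its edges are the pairs $\{a,b\}$ with $a\in P_j$ and $b\in N_j$ for some $j\le i$.
\end{definition}

The following observation is also due to Chen and Yao.
\begin{lemma}\label{lmm:independent}
    Every state in $\cS_i$ is an independent set of $G_i$.
\end{lemma}
\begin{proof}
    In each case of the algorithm, a child on level $j$ is disjoint from $P_j$ or from $N_j$. Its descendants are subsets of it and inherit this property. So a state in $\cS_i$ has the property for every $j\le i$, and it contains no edge of $G_i$.
\end{proof}

\begin{definition}
    A {\em weighting} of a graph on $[m]$ is a function $w\colon[m]\to(0,1]$ such that $w(a)+w(b)\le1$ for every edge $\{a,b\}$. The {\em mass} of a set $R\subseteq[m]$ is
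    $$\mu(R)=\prod_{c\in[m]\setminus R}w(c).$$
\end{definition}

One can think of $w(c)$ as the fraction of its mass that a state keeps when clause $c$ is deleted. Two considerations guide the choice of weights.
\begin{itemize}
    \item The condition on edges ensures that branching creates no mass. Hence few states can have large mass.
    \item To show that few states have small mass, we bound the sum of $1/\mu(R)$ over independent sets. With all weights equal to $1/2$, an unconstrained vertex contributes a factor of $3$, while the two ends of an edge together contribute $8$ instead of $9$. Small stars also cost at most $\sqrt8$ per vertex. Where small stars cannot cover the graph, there is an independent set with few neighbors, and we raise its weights at the expense of those neighbors.
\end{itemize}

\noindent\textbf{Summing the masses}. The first bound holds for every weighting.
\begin{lemma}\label{lmm:kraft}
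    For every weighting of $G_i$, we have $\sum_{R\in\cS_i}\mu(R)\le1$.
\end{lemma}
\begin{proof}
    The only state on level $0$ has mass $1$. It therefore suffices to show, for $1\le j\le i$, that the children of any $R\in\cS_{j-1}$ have total mass at most $\mu(R)$. Deleting clauses never increases the mass, which settles the case of one child. If there are two children, pick $a\in R\cap P_j$ and $b\in R\cap N_j$. Then $\{a,b\}$ is an edge of $G_i$, so
    \[\mu(R\setminus P_j)+\mu(R\setminus N_j)\le w(a)\mu(R)+w(b)\mu(R)\le\mu(R).\qedhere\]
\end{proof}

\noindent\textbf{Summing the reciprocal masses}. The next two lemmas concern arbitrary graphs.
\begin{lemma}\label{lmm:partition}
    The vertices of any graph can be partitioned into an independent set $A$, its neighborhood $B=\Gamma(A)$, and stars with one to four leaves each, so that $|A|\ge3|B|$. (The sets $A$ and $B$ may be empty.)
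\end{lemma}
\begin{proof}
    Among all vertex sets, choose $A$ to maximize $|A|-3|\Gamma(A)|$. Put $B=\Gamma(A)$, and let $W$ be the set of vertices outside $A\cup B$. We compare $A$ with three other choices.
    \begin{itemize}
        \item The empty set has value $0$. Hence $|A|\ge3|B|$.
        \item The vertices of $A\setminus B$ have no neighbor in $A$. So removing $A\cap B$ from $A$ also removes it from the neighborhood, and raises the value by at least $2|A\cap B|$. Hence $A\cap B=\varnothing$, that is, $A$ is independent.
        \item A set $X\subseteq W$ has no neighbor in $A$. So adding $X$ to $A$ adds exactly $\Gamma(X)\cap W$ to the neighborhood. Hence $|X|\le3|\Gamma(X)\cap W|$.
    \end{itemize}
    The last inequality is Hall's condition for the sets $T_v=(\Gamma(\{v\})\cap W)\times[3]$, $v\in W$. Thus every vertex of $W$ can choose a neighbor in $W$ so that no vertex is chosen more than three times. The edges joining the vertices to their choices form a graph on $W$ with all degrees between $1$ and $4$.

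    As long as this graph has an edge whose ends both have degree at least $2$, delete that edge. All degrees stay between $1$ and $4$, and in the end every edge has an end of degree $1$. The components are then stars with one to four leaves.
\end{proof}

\begin{lemma}\label{lmm:reciprocal}
    Every graph on $[m]$ has a weighting such that
    $$\sum_{R\ \mathrm{independent}}\frac1{\mu(R)}\le 8^{m/2}.$$
\end{lemma}
\begin{proof}
    Take the partition of Lemma~\ref{lmm:partition}. Put weight $2/3$ on $A$, weight $1/3$ on $B$, and weight $1/2$ on the stars. This is a weighting, because an edge with one end in $A$ has its other end in $B$.

    Enlarge the sum to all sets $R$ that contain no edge of the stars. It then factors over the individual vertices of $A\cup B$ and the stars. We show that the factors cost at most $\sqrt8$ per vertex overall.

    A vertex $c\in A\cup B$ is either in $R$ or not, so its factor is $1+1/w(c)$. This is $5/2$ on $A$ and $4$ on $B$. Since $|A|\ge3|B|$, $5/2<\sqrt8$ and $125/2<64$, these factors multiply to
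    $$\Big(\frac52\Big)^{|A|}4^{|B|}=\Big(\frac52\Big)^{|A|-3|B|}\Big(\frac{125}2\Big)^{|B|}\le 8^{(|A|-3|B|)/2}\cdot64^{|B|}=8^{(|A|+|B|)/2}.$$

    Now consider a star with $k$ leaves. If its center is outside $R$, the leaves are unconstrained. If its center is in $R$, all leaves are outside $R$. Its factor is therefore $2\cdot3^k+2^k$. For $k=1,2,3,4$, this is at most $8^{(k+1)/2}$, because
    $$8=\sqrt{64},\qquad 22<\sqrt{512},\qquad 62<\sqrt{4096},\qquad 178<\sqrt{32768}.$$
    The parts have $m$ vertices in total, so the product of all factors is at most $8^{m/2}$.
\end{proof}

\subsection{A closed-form bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Fix a level $i$, and give $G_i$ the weighting of Lemma~\ref{lmm:reciprocal}. By Lemma~\ref{lmm:independent}, every state in $\cS_i$ occurs in the sum bounded there. The Cauchy--Schwarz inequality and Lemma~\ref{lmm:kraft} now give
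    $$|\cS_i|^2\le\Bigg(\sum_{R\in\cS_i}\mu(R)\Bigg)\Bigg(\sum_{R\in\cS_i}\frac1{\mu(R)}\Bigg)\le 8^{m/2}.$$
    Hence $|\cS_i|\le2^{3m/4}$ for every $i$. By~\eqref{eq:cost}, Algorithm~\ref{alg:memo} decides the formula in $O^*(2^{3m/4})$ time and space. Finally, $1.682^4>8$ shows that $2^{3/4}<1.682$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Three clause weights and the Cauchy--Schwarz inequality show that memoized search decides a prenex CNF formula with $m$ clauses in $O^*(2^{3m/4})$ time and space. This gives the main theorem of Chen and Yao without computer assistance.

The constant in Lemma~\ref{lmm:reciprocal} is optimal. If the graph is a perfect matching, an edge with weights $p$ and $q$ contributes the factor $1/p+1/q+1/(pq)$, which is at least $8$ when $p+q\le1$. So a smaller base cannot come from improving that lemma alone. We do not claim that $2^{3m/4}$ is tight for the algorithm itself.

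\section*{Disclosure of LLM Usage}
This paper, including its proofs, was written by an AI language model. No step of the proof depends on machine computation.

\end{document}
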